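# Instance-Optimal Distributed Identity Testing under the AND Rule

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *0-round identity testing*, k nodes draw samples from an unknown distribution μ, and each node decides, without communicating, whether to raise an alarm. With good probability there should be no alarm if μ equals a known distribution q, and some alarm if μ is ε-far from q in $L_1$ distance. Fischer, Meir and Oshman gave such a tester for uniform q, and handled other q by a worst-case reduction.

In this paper we determine the smallest detectable ε, up to a constant factor, for *every* reference distribution, *every* number of nodes and *every* allocation of samples to the nodes. The answer is given by an explicit convex program. The upper bound rests on a stopped product of unbiased collision statistics, and the lower bound on moments of order log k of a likelihood ratio.

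## 1 INTRODUCTION

Consider k sensors that watch the same random source and cannot talk to each other. Each sensor knows the distribution q that the source is supposed to have, and a single alarm stops the system. This is the *AND rule*: the network accepts only if every node accepts. False alarms add up across the network, so a typical node may react only to an event of probability about 1/k. We ask how small a change in the source can be noticed in this way.

Fischer, Meir and Oshman [5, Theorem 1.1] showed that for uniform q on $[n]$, distance ε and error probability p, it suffices to give each node
$$s=\Theta\Big((C_p/\epsilon^2)\sqrt{n/k^{\Theta(\epsilon^2/C_p)}}\Big) \tag{1}$$
samples. Meir, Minzer and Oshman [9] later proved a lower bound of $\Omega(\sqrt n/(\epsilon^2\log^2k))$ for $k\le2^{O(1/\epsilon)}$. Goldreich's reduction [6] carries (1) over to every q, but it charges every q the price of the uniform distribution. We replace (1) by a bound that is optimal for each q separately.

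*Equal budgets.* Let $n\ge2$ and $q_1\ge\dots\ge q_n$. Write $Q=1-q_1$ and $I=\{i\ge2:q_i>0\}$. For reals $\sigma>0$ and $m\ge1$, let $P(\sigma,m)$ be the set of $x\in[0,1]^I$ such that
$$\sigma q_i\,(e^{mx_i}-1)^2\le m\quad\text{for all } i\in I, \tag{2}$$
$$\sum_{i\in I}(\sigma q_i)^2\,(e^{mx_i^2}-1)^2\le m. \tag{3}$$
One should think of $x_i$ as a relative change in the mass of i. Constraint (2) keeps the change hidden from the count of any one element, and (3) keeps it hidden from collisions. With $m=1+\ln k$, define
$$\rho(q,s,k)=\max_{x\in P(s,m)}\sum_{i\in I}q_ix_i+\min\Big\{Q,\frac1s\Big\}+\frac1{sk}.$$

**Theorem 1.1.** *For every $p\in(0,1/3]$ there is a constant $C_p$ such that the following holds for all q, s and k.*

1. *If $\epsilon\ge C_p\,\rho(q,s,k)$, then k nodes with s samples each can ε-test identity to q under the AND rule with error at most p, using private randomness.*
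2. *If $\epsilon\le\rho(q,s,k)/1000$, they cannot do so with error 1/3, even with shared randomness.*

*The uniform distribution.* To compare with (1), let $m=1+\ln k$ and
$$s^*(\epsilon)=\max\Big\{\frac1\epsilon,\ \min\Big\{\frac{\sqrt{mn}}{e^{m\epsilon^2}-1},\ \frac{mn}{(e^{m\epsilon}-1)^2}\Big\}\Big\}.$$

**Corollary 1.2.** *Uniformity can be ε-tested with error p if $s\ge s^*(\epsilon/(4C_p))$. For $\epsilon\le1/2000$, it cannot be ε-tested with error 1/3 if $s\le s^*(2000\epsilon)$.*

Since $e^t-1\ge te^{t/2}$, we have $s^*(\epsilon)\le1/\epsilon+\epsilon^{-2}\sqrt{n/(m\,k^{\epsilon^2})}$. Apart from the necessary term 1/ε, this has the form of (1) with a further saving of $\sqrt m$. For $m\le\min\{n,1/\epsilon\}$ the sample complexity is $\Theta(\sqrt n/(\epsilon^2\sqrt m))$, which sharpens both [5] and [9].

*Other distributions.* Centralized identity testing is governed by the 2/3-norm of q [14]. Under the AND rule, the heaviest log k elements are measured in a different norm. Let $q^{\rm head}=(q_2,\dots,q_{\lfloor m\rfloor+1})$, and let $q^{\rm tail}$ consist of the later entries.

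**Corollary 1.3.** *If $Q>0$ and $sq_i\ge m$ for all $i\in I$, then*
$$\rho(q,s,k)^2=\Theta\Big(\frac1s\Big(\frac{\|q^{\rm head}\|_{1/2}}{m}+\frac{\|q^{\rm tail}\|_{2/3}}{\sqrt m}\Big)\Big).$$

For example, let $q_i\propto i^{-\beta}$ with fixed $\beta\in(3/2,2)$ and $n\ge m+1$. For all sufficiently small ε, each node needs $\Theta(1/(\epsilon^2m^{\beta-1}))$ samples. This does not depend on n, whereas (1) grows like $\sqrt n$.

*Asymmetric budgets.* Theorem 1.1 is a special case of a result for arbitrary sample sizes $s_1\ge\dots\ge s_k\ge1$. Let $m_v=1+\ln v$ and $S=\sum_vs_v$. Let
$$K(s,m)=\{x\in[0,1]^I:(x-1/s)_+\in P(s,m)\},$$
where the shift and the positive part act on each coordinate. Put
$$V=\max\Big\{\sum_{i\in I}q_ix_i: x\in\bigcap_{v=1}^kK(s_v,m_v)\Big\},\qquad \Delta=\min\Big\{Q,\ \min_v\Big(\sqrt{\frac{Q}{s_vm_v}}+\frac1{s_v}\Big)\Big\}.$$

**Theorem 1.4.** *If node v has $s_v$ samples, both parts of Theorem 1.1 hold with $\rho^*=V+\Delta+1/S$ in place of $\rho(q,s,k)$.*

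For uniform q, it turns out to be optimal to keep the v largest nodes, for the best v, and let each use $s_v$ samples. For other q this can lose an unbounded factor, because nodes of different sizes should watch different parts of the domain (Section 5).

Our bounds are tight up to a constant factor in ε. We do not determine that factor, and hence not the constants in the exponents of Corollary 1.2.

### 1.1 Related Work

The 0-round model, gap testers, and their amplification by requiring several runs to reject all come from [5], which also gives upper bounds for nodes with different sampling costs. The lower bounds of [9] use Fourier analysis and also cover other decision rules. Meir [8] treats unequal costs when longer messages are allowed. Acharya, Canonne and Tyagi [1] obtain q-dependent bounds for one sample per player and an unrestricted referee.

In the centralized setting, instance-optimal identity testing was initiated by Valiant and Valiant [14] and developed in [2, 3, 4]. Like ours, these bounds leave a constant factor in ε. Recent work removes that factor for a single node; see Zhang [15] and the references there. The convex program in [15] resembles (3) with $m=1$. These results concern tests that reject far distributions with probability at least a constant. A node in our setting may reject them with probability only O(1/k).

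We borrow several ideas. The random-sign construction is due to Paninski [11], and its version for sorted non-uniform masses to [14]. Choosing the weights of a test by a single multiplier is in the spirit of [14, 15]. Products of two independent centered counts are used in [4], and stopped nonnegative martingales are standard in testing by betting [12].

## 2 PRELIMINARIES

*The model.* Node v receives $s_v$ independent samples from a distribution μ on $[n]$. The nodes know q and the budgets, and may run different programs. An ε-tester has error p if it accepts q, and rejects each μ with $\|\mu-q\|_1\ge\epsilon$, with probability at least $1-p$.

*Gap testers.* As in [5], a $(\delta,\alpha)$-gap tester rejects q with probability at most δ, and rejects each of the alternatives under consideration with probability at least αδ. To *thin* a test is to let each rejection stand only with some fixed probability.

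*Poisson samples.* Among $\mathrm{Poi}(\sigma)$ samples from μ, the counts of the elements are independent $\mathrm{Poi}(\sigma\mu_i)$ variables. Such a sample can be split at random into t independent samples of rate σ/t. For bounded φ and $N\sim\mathrm{Poi}(\ell)$ with $\ell>0$,
$$\frac{d}{d\ell}\mathrm E_\ell[\varphi(N)]=\mathrm E_\ell[\varphi(N+1)-\varphi(N)]=\frac1\ell\,\mathrm E_\ell[(N-\ell)\varphi(N)]. \tag{4}$$

*The sets P and K.* Both sets are compact and convex, and are closed under decreasing coordinates. Both shrink when either argument grows. We often use
$$e^{ct}-1\le c(e^t-1),\qquad e^{t-t'}-1\le e^{-t'}(e^t-1)\qquad(0\le c\le1,\ 0\le t'\le t). \tag{5}$$
A node with s samples must use a Poisson rate far below s if it is to run out of samples with probability much smaller than $e^{-s}$. The following lemma shows that this costs little.

**Lemma 2.1.** *For $s,m,T\ge1$ we have $P\big((s/T)e^{-Tm/s},m\big)\subseteq4T^2K(s,Tm)$.*

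*Proof.* Substituting $x/T$ in (2) and (3) and using (5) gives $P(\sigma/T,m)\subseteq T\,P(\sigma,m)$ and $P(\sigma,m)\subseteq T\,P(\sigma,Tm)$. So it suffices to treat $T=1$.

Let $\sigma=se^{-m/s}$, $x\in P(\sigma,m)$ and $z=(x/4-1/s)_+$. We show that $z\in P(s,m)$. If $z_i>0$ then $z_i\le x_i-1/s$, so (5) gives $sq_i(e^{mz_i}-1)^2\le\sigma q_i(e^{mx_i}-1)^2\le m$. This is (2).

For (3), suppose first that $x_i^2\ge2/s$. Then $z_i^2\le(x_i^2-1/s)/2$, and (5) gives $s(e^{mz_i^2}-1)\le\frac\sigma2(e^{mx_i^2}-1)$. These coordinates contribute at most m/4 in total. Every other coordinate has $z_i^2\le1/(8s)$, and by (5) it contributes at most $sq_iz_i^2\cdot sq_i(e^{mz_i}-1)^2\le q_im/8$. □

## 3 GAP TESTERS FOR A GENERAL REFERENCE

We begin with a single node that has a Poisson number of samples. Our goal is a tester that rejects q with probability $e^{-O(m)}$, and whose gap grows linearly with a weighted distance from q. We build one tool for each of the constraints (3) and (2), and then combine them.

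### 3.1 A Stopped Product of Collision Statistics

We would like to reject with probability proportional to a product of factors, one per element, each having mean 1 under q and mean at least 1 under every μ. The product must be capped to serve as a probability, and capping could destroy the gap. We therefore stop multiplying once the product is large.

**Lemma 3.1.** *Let $h\ge1$, and let $\lambda_i,a_i>0$ be finitely many numbers with*
$$a_i\lambda_i\le1,\qquad\ln(1+a_i)\le h,\qquad\sum_i\lambda_i^2a_i\ln(1+a_i)\le h.$$
*Given independent $N_i,N_i'\sim\mathrm{Poi}(\lambda_i')$, there is a test that rejects with probability $e^{-7h}$ if $\lambda'=\lambda$, and with probability at least $(1+c_0)e^{-7h}$ if $\sum_ia_i(\lambda_i'-\lambda_i)^2\ge1$. Here $c_0=10^{-4}$.*

*Proof.* Consider one element and drop its index. Let $R=a^{-1/2}$, so that $\lambda\le R^2$, and let $d=|\lambda'-\lambda|$. Define
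$$\psi(N)=\#\{j\in\mathbb Z:0\le j<N,\ |j-\lambda|\le3R\},\qquad g=\psi-\mathrm E_\lambda\psi,$$
$$Y=a\,g(N)g(N')/49,\qquad f=1+Y.$$
The function ψ is 1-Lipschitz, and $0\le\psi(N)\le\min\{N,6R+1\}$. If $a\le1$, then $|g|\le7R$ and $|Y|\le1$. If $a>1$, then $-\lambda\le g\le7$ and $-1/7\le Y\le a$. In both cases $0\le f\le e^h$.

*The mean of a factor.* By (4), the derivative of $\mathrm E_\ell\psi$ is $\Pr_\ell[|N-\lambda|\le3R]$. This is at least 1/8 whenever $|\ell-\lambda|\le R$. Indeed, for $R\ge1$ we have $\ell\le2R^2$ and apply Chebyshev's inequality. For $R<1$ the event contains $N=0$, which has probability at least $e^{-2}$. So, with expectations taken under λ′, we have $\min\{d,R\}/8\le|\mathrm Eg|\le d$. Hence $\gamma=\mathrm Ef-1=a(\mathrm Eg)^2/49$ satisfies
$$\min\{ad^2,1\}/3136\le\gamma\le ad^2. \tag{6}$$

*The entropy of a factor.* Let $\Phi(t)=t\ln t-t+1$, a nonnegative convex function. We claim that if $ad^2\le1$, then
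$$\mathrm E\,\Phi(f)\le\lambda^2a\ln(1+a)+h\,ad^2. \tag{7}$$
For $a\le1$, use $\Phi(1+Y)\le Y^2$ and $\mathrm Eg^2\le\lambda'+d^2\le\lambda+d+d^2$. These give $\mathrm E\,\Phi(f)\le\frac3{49^2}(a^2\lambda^2+2ad^2)$, and (7) follows because $a\le2\ln(1+a)$. For $a>1$, we have $\Phi(1+Y)\le|Y|\ln(1+a)$ on $[-1/7,a]$. Also $\mathrm E|g|\le2\lambda+d$, so $\mathrm E|Y|\le a(\lambda^2+d^2)$. This proves (7).

*The test.* Number the elements, and let $F_j=\prod_{i\le j}f_i$. Let τ be the first j with $F_j\ge e^{6h}$, or the last index if there is none. Then $F_\tau\le e^{7h}$, and we reject with probability $e^{-7h}F_\tau$. If $\lambda'=\lambda$, then F is a martingale and $\mathrm EF_\tau=1$.

Now suppose $\sum_ia_id_i^2\ge1$, and let r be the first index with $\sum_{i\le r}a_id_i^2\ge1$. Put $\Gamma_j=\prod_{i\le j}(1+\gamma_i)$. By (6), $\Gamma_{r-1}\le e$ and $\Gamma_r\ge1+1/3136$. The process $\hat F_j=F_j/\Gamma_j$ is a martingale of mean 1. Since $(1+\gamma)\ln(1+\gamma)\ge\gamma$, its factors $\hat f_i=f_i/(1+\gamma_i)$ satisfy $\mathrm E[\hat f_i\ln\hat f_i]\le\mathrm E\,\Phi(f_i)$. Thus (7) gives
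$$\mathrm E\,\Phi(\hat F_{r-1})=\sum_{i<r}\mathrm E[\hat f_i\ln\hat f_i]\le2h.$$
If $\tau<r$, then $\hat F_\tau\ge e^{6h-1}$, and so $\Phi(\hat F_\tau)\ge4h\hat F_\tau$. Optional stopping for the submartingale $\Phi(\hat F_j)$ therefore yields $\mathrm E[\hat F_\tau\mathbf 1_{\tau<r}]\le1/2$. Equivalently, $\mathrm E[\hat F_r\mathbf 1_{\tau\ge r}]\ge1/2$. Finally, F is a submartingale, so
$$\mathrm EF_\tau\ge\mathrm E[\Gamma_{\tau\wedge r}\hat F_{\tau\wedge r}]\ge1+(\Gamma_r-1)/2\ge1+c_0.\qquad\square$$

### 3.2 Testing a Single Count

The *upper-tail test of level δ* for $\mathrm{Poi}(\lambda)$ rejects above a threshold and accepts below it. At the threshold it randomizes, so that it rejects $\mathrm{Poi}(\lambda)$ with probability exactly δ. The lower-tail test is defined symmetrically.

**Lemma 3.2.** *There is an absolute constant $C_1\ge1$ such that for every integer $m\ge1$, every $\lambda>0$ and every $\delta\in(0,1)$:*

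1. *If $x\in(0,1]$ and $\lambda(e^{mx}-1)^2=m$, the upper-tail test rejects $\mathrm{Poi}(\lambda(1+y))$, $y\ge0$, with probability at least $\min\{e^{-C_1m},\delta y/x\}$.*
2. *The lower-tail test rejects $\mathrm{Poi}(\lambda-d)$, $0\le d\le\lambda$, with probability at least $\min\{e^{-C_1m},\ \delta\exp(d\min\{1,\sqrt{m/\lambda}\})\}$.*

*Proof.* For $N\sim\mathrm{Poi}(\ell)$, each of the following events has probability at least an absolute constant $c>0$:

- $N\ge\ell+2\sqrt\ell$, provided $\ell\ge1/4$;
- $N\ge\ell-1$;
- $N\le\ell-\min\{\ell,\sqrt\ell\}$.

For large ℓ this follows from the central limit theorem, and for bounded ℓ it is immediate.

For part 1, we first show that for a suitable $C_1$,
$$\Pr_\ell[N\ge\ell+1/x]\ge e^{-C_1m}\quad\text{for all }\ell\ge\lambda. \tag{8}$$
Let $t=mx$. If $t\le1$, split N into m independent parts of mean $\ell/m\ge1/(4t^2)$. With probability at least $c^m$, each part exceeds its mean by at least 1/t. If $t>1$, then $\lambda\le m/t$, so $r=\lceil\lambda+m/t+1\rceil$ satisfies $r\le4m/t$ and $\lambda/r\ge e^{-4t}$. Hence
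$$\Pr[\mathrm{Poi}(\lambda)=r]\ge e^{-\lambda}(\lambda/r)^r\ge e^{-17m}.$$
An independent $\mathrm{Poi}(\ell-\lambda)$ variable is at least $\ell-\lambda-1$ with probability at least c. Adding the two variables proves (8).

Let $\beta(\ell)$ be the rejection probability, which is nondecreasing in ℓ. Suppose $\beta(\lambda(1+y))<e^{-C_1m}$, and let $\ell\in[\lambda,\lambda(1+y)]$. The test never rejects a value below $\ell+1/x$, since otherwise it would reject on the whole event in (8). So (4) gives $\ell\beta'(\ell)\ge\beta(\ell)/x$. Integrating, $\beta(\lambda(1+y))\ge\delta(1+y)^{1/x}\ge\delta y/x$.

For part 2, splitting into m parts gives $\Pr_\ell[N\le\ell-\min\{\ell,\sqrt{\ell m}\}]\ge c^m\ge e^{-C_1m}$. If $\beta(\lambda-d)<e^{-C_1m}$, the same argument gives $-\beta'(\ell)\ge\beta(\ell)\min\{1,\sqrt{m/\lambda}\}$ for $\lambda-d<\ell\le\lambda$. Integrating completes the proof. □

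### 3.3 From the Two Tools to a Weighted Gap Tester

For $i\in I$, let $y_i=(\mu_i/q_i-1)_+$ be the relative increase in the mass of i.

**Theorem 3.3.** *There are absolute constants $C_2,c_2>0$ with the following property. Let $m\ge1$ be an integer, let $\delta=e^{-C_2m}$, and let $u\in\mathbb R_{\ge0}^I$ satisfy $\langle u,x\rangle<1$ for all $x\in P(\sigma,m)$. Then there are a set $J\subseteq I$ with $\sum_{i\in J}u_i\le1$ and a test on $\mathrm{Poi}(2\sigma)$ samples such that:*

1. *q is rejected with probability at most δ;*
2. *every μ with $G:=\sum_{i\in I\setminus J}u_iy_i\ge4$ is rejected with probability at least $c_2\delta\min\{G,m^2\}$.*

*Proof.* Take $C_2=C_1+14$. Ignore the elements with $u_i=0$, and write $\lambda_i=\sigma q_i$ and $\lambda_i'=\sigma\mu_i$. The numbers $x\in[0,1]$ with
$$\lambda_i(e^{mx}-1)^2\le m\qquad\text{and}\qquad\lambda_i^2(e^{mx^2}-1)^2\le m\,u_ix \tag{9}$$
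form an interval $[0,x_i]$ with $x_i>0$, because $(e^{mx^2}-1)^2/x$ increases from 0. Let $w_i=u_ix_i$. Then $\sum_iw_i<1$: otherwise the vector $(x_i/\sum_jw_j)_i$ would lie in $P(\sigma,m)$ and have inner product 1 with u.

Let $J=\{i:x_i=1\}$, so that $\sum_{J}u_i<1$. Let A consist of the other elements for which the first inequality in (9) is tight at $x_i$. Let B consist of the remaining elements, for which the second is tight. Split $G=G_A+G_B$ accordingly. We use three kinds of tests, each of which rejects q with probability at most δ.

*Test $\mathcal A$.* Pick $i\in A$ with probability $w_i$, and accept if nothing is picked. Apply the upper-tail test of level δ to the count of i in a sample of rate σ. For $i\in A$, (9) gives
$$mw_i\ge(\lambda_imx_i^2)^2=\Big(\frac{mx_i}{e^{mx_i}-1}\Big)^4\ge e^{-4m},$$
so $w_i\ge e^{-5m}$. By Lemma 3.2, the test rejects μ with probability at least
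$$\sum_{i\in A}w_i\min\{e^{-C_1m},\delta y_i/x_i\}\ge\min\{e^{-(C_1+5)m},\delta G_A\}\ge\delta\min\{m^2,G_A\}.$$

*Tests $\mathcal B_t$, for $t=1,\dots,m$.* For $i\in B$ let
$$b_i=e^{mx_i^2}-1,\qquad a_i=\frac{w_i}{(\lambda_ix_i)^2}=\frac{b_i^2}{mx_i^2}.$$
By (5), $b_i\le x_i(e^{mx_i}-1)$, so (9) gives $a_i\lambda_i\le1$. Also $a_i\le b_i(1+b_i)$, so $\ln(1+a_i)\le2mx_i^2$. Consequently $\sum_B\lambda_i^2a_i\ln(1+a_i)\le2m\sum_Bw_i\le2m$.

Lemma 3.1 therefore applies to the set $B_t=\{i\in B:x_i^2\le1/t\}$, with means $\lambda_i/t$, weights $a_i$ and $h=2m/t$. Split the sample into 2t parts, run t independent copies of that test, and reject if all copies reject. Under q this has probability $e^{-14m}$, and we thin it to δ. Since $a_i(\lambda_i'-\lambda_i)^2\ge w_i(y_i/x_i)^2$, the resulting test rejects with probability at least $(1+c_0)^t\delta$ whenever
$$\sum_{i\in B_t}w_i(y_i/x_i)^2\ge t^2. \tag{10}$$

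*Test $\mathcal C$.* For $i\in B$ let $\kappa_i=\delta w_i/\lambda_i^2=\delta b_i^2/m\le1$. Split the sample into two parts of rate σ, and keep each occurrence of $i\in B$ with probability $\sqrt{\kappa_i}$. Reject if some $i\in B$ survives in both parts. These events are independent, with probabilities $(1-e^{-\sqrt{\kappa_i}\lambda_i'})^2$. Under q the probabilities sum to at most δ. Using $1-e^{-z}\ge\min\{1,z\}/2$ twice, we see that μ is rejected with probability at least $\frac18\min\{1,\delta\sum_Bw_iy_i^2\}$.

*Combining the tests.* Run $\mathcal A$ with probability 1/3, $\mathcal C$ with probability 1/3, and $\mathcal B_t$ with probability $1/(6t^2)$. Otherwise accept.

If $G_A\ge G/2$, test $\mathcal A$ proves the claim. Otherwise $G_B\ge G/2\ge2$, and we let $t=\min\{m,\lfloor G_B/2\rfloor\}$. By Cauchy–Schwarz, $\sum_Bw_i(y_i/x_i)^2\ge G_B^2$. There are two cases.

- If $B_t$ contributes at least $G_B^2/2$ to this sum, then (10) holds. We reject with probability at least $\delta(1+c_0)^t/(6t^2)=\Omega(\delta t^2)$, and $t^2\ge\min\{m^2,G/16\}$.
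- Otherwise the elements with $x_i^2>1/t$ contribute at least $G_B^2/2$. Then $\sum_Bw_iy_i^2\ge G_B^2/(2t)\ge G/2$, and test $\mathcal C$ proves the claim because $\delta m^2\le1$. □

## 4 THE 0-ROUND TESTER IN THE ASYMMETRIC CASE

We now prove the upper bound of Theorem 1.4. We arrange the nodes in groups of geometrically growing size, and use convex duality to divide the domain among the groups.

The tester has three kinds of alarms. Under q, the expected number of alarms of each kind will be at most p/3, so q is accepted with probability at least $1-p$. Alarms of the same kind are independent. Thus, if their expected number under μ is at least $\ln(2/p)$, one of them fires with probability at least $1-p/2$. Alarms of different kinds may use the same samples.

Let $\alpha=(3/p)\ln(2/p)$. We fix the following constants in order, each depending only on p:

- an integer $M\ge2$ with $c_2M^2\ge4\alpha$;
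- an integer $D\ge\max\{3,\ e^{C_2M},\ e^{C_1}\ln(2/p)\}$;
- a number $T\ge4eD$ with $\sum_{j\ge1}D^je^{-TMj}\le p/2$.

### 4.1 Dividing the Domain among the Nodes

For each $j\ge1$ with $D^{j-1}\le k$, group j consists of the nodes v with $D^{j-2}<v\le D^{j-1}$. It has at least $D^{j-1}/2$ nodes, each with at least $s^{(j)}=s_{D^{j-1}}$ samples. Put
$$\sigma_j=(s^{(j)}/T)\,e^{-TMj/s^{(j)}}.$$
Each node in group j forms 2D independent batches of $\mathrm{Poi}(2\sigma_j)$ samples. The group uses exactly $D^j$ of its batches.

A node that runs out of samples raises no alarm on its batches. Since $\Pr[\mathrm{Poi}(\nu)\ge s]\le(e\nu/s)^s$, a node in group j runs out with probability at most $e^{-TMj}$. So some node runs out with probability at most p/2. We may therefore analyze ideal Poisson batches, at the cost of adding p/2 to the probability of accepting a far distribution.

Let $P_j=P(\sigma_j,Mj)$. If $D^{j-1}\le v<D^j$, then $s_v\le s^{(j)}$ and $m_v\le TMj$. Lemma 2.1 then gives $P_j\subseteq4T^2K(s_v,m_v)$. Hence
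$$\sum_{i\in I}q_ix_i\le4T^2\rho^*\quad\text{for all }x\in\bigcap_jP_j.$$
The sets $\{x\in\mathbb R^I:|x|\in P_j\}$ are convex bodies with 0 in their interiors. The polar of their intersection is the convex hull of their polars [13]. So $(q_i)_{i\in I}/(4T^2\rho^*)$ is a convex combination, with coefficients $\pi_j$, of one vector from each polar. Take absolute values of these vectors and multiply them by 4/5. With $\rho'=5T^2\rho^*$, we obtain vectors $u^{(j)}\ge0$ such that
$$\langle u^{(j)},x\rangle<1\ \text{ for }x\in P_j,\qquad q_i\le\rho'\sum_j\pi_ju_i^{(j)}\ \text{ for }i\in I.$$

Apply Theorem 3.3 to $\sigma_j$, $Mj$ and $u^{(j)}$, and denote the resulting objects by $J_j$, $G_j$ and $\delta_j$. Let J consist of the elements with $q_i=0$, together with those $i\in I$ for which
$$\sum_{j:\,i\in J_j}\pi_ju_i^{(j)}\ge q_i/(2\rho').$$
Then $q(J)\le2\rho'$, and each $i\in I\setminus J$ satisfies $q_i\le2\rho'\sum_{j:\,i\notin J_j}\pi_ju_i^{(j)}$. Therefore
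$$\tfrac12\|\mu-q\|_1=\sum_i(\mu_i-q_i)_+\le2\rho'\sum_j\pi_jG_j+\mu(J)+(\mu_1-q_1)_+. \tag{11}$$

### 4.2 The Three Alarms

There is one kind of alarm for each term of (11).

*The main term.* Let $\omega_j=\pi_j/2+1/(4j^2)$, so that $\sum_j\omega_j\le1$. Group j runs its test from Theorem 3.3 on each of its batches, thinned by the factor $p\,\omega_j/(3D^j\delta_j)\le1$. The expected number of alarms is at most p/3 under q. Under μ it is at least
$$\frac{p\,c_2}3\sum_{j:\,G_j\ge4}\omega_j\min\{G_j,M^2j^2\}.$$
If $G_j\ge M^2j^2$ for some j, this is at least $p\alpha/3=\ln(2/p)$. Otherwise it is at least $\frac{pc_2}6(\sum_j\pi_jG_j-4)$. In either case it is at least $\ln(2/p)$ once $\sum_j\pi_jG_j\ge4+2\alpha/c_2$.

*The set J.* Each of the S samples in the network raises an alarm with probability $p/(6\rho'S)\le1$ if it lies in J. The expected number of alarms is at most p/3 under q, and at least $\ln(2/p)$ if $\mu(J)\ge2\alpha\rho'$.

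*The heaviest element.* If $\Delta=Q$, then $\mu_1-q_1\le\Delta$ and no alarm is needed. Otherwise let v attain the inner minimum in Δ, and write $s=s_v$. Let $v'=\min\{v,\lceil e^{s-1}\rceil\}$, and choose j with $D^{j-1}\le v'<D^j$. Then
$$s^{(j)}\ge s,\qquad\frac{\min\{m_v,s\}}{1+\ln D}\le j\le2s,\qquad\sigma_j\ge\frac sTe^{-2TM}.$$
In a batch of group j, the number of samples different from 1 is $\mathrm{Poi}(2\sigma_j(1-\mu_1))$. Apply to it the lower-tail test of level $(p/3)D^{-j}$ for $\mathrm{Poi}(2\sigma_jQ)$. The expected number of alarms under q is p/3.

Suppose $\zeta=\mu_1-q_1>0$, and use part 2 of Lemma 3.2 with $m=j$. The exponent there is
$$\zeta\min\{2\sigma_j,\sqrt{2\sigma_jj/Q}\}\ge c_p\,\zeta\min\{s,\sqrt{sm_v/Q}\}\ge c_p\,\zeta/\Delta,$$
where $c_p>0$ depends only on p. If $\zeta\ge\Delta\ln(\alpha)/c_p$, each batch raises an alarm with probability at least $\min\{e^{-C_1j},\ln(2/p)D^{-j}\}=\ln(2/p)D^{-j}$. So the expected number of alarms is at least $\ln(2/p)$.

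Each kind of alarm thus fires, with probability at least $1-p/2$, once its term in (11) exceeds $\rho^*$ times a constant depending only on p. If $\|\mu-q\|_1\ge C_p\rho^*$ for a large enough $C_p$, then some term does so. This proves the upper bound of Theorem 1.4. □

## 5 EVALUATING THE RADIUS

We now derive the other results from Theorem 1.4, whose lower bound is proved in Section 6.

*Proof of Theorem 1.1.* It suffices to show that $\rho\le\rho^*\le3\rho$ when every budget equals s. Let $V_0$ be the maximum in the definition of ρ. The intersection defining V is $K(s,m)$, so $V_0\le V\le V_0+Q/s$. Clearly $Q/s\le\min\{Q,1/s\}\le\Delta$.

If $sQ<m$, then $\Delta\le2\min\{Q,1/s\}$. If $sQ\ge m$, the constant vector with entries $1/(2\sqrt{sQm})$ lies in $P(s,m)$, because $e^t-1\le2t$ on $[0,1]$. In that case $\Delta\le2V_0+\min\{Q,1/s\}$. □

*Proof of Corollary 1.2.* By convexity and symmetry, $V_0$ is attained at a constant vector, whose entries we denote by ξ. If $s\ge s^*(\eta)$, then (2) or (3) forces $\xi\le2\eta$, and so $\rho\le4\eta$. If $s\le s^*(\eta)$ and $\eta\le1$, then either $1/s\ge\eta$ or $\xi\ge\eta$. Since $Q\ge1/2$, this gives $\rho\ge\eta/2$. Now apply Theorem 1.1. □

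*Proof of Corollary 1.3.* Substitute $z_i=x_i\sqrt{sq_im}$, and let $Z=\{z\in[0,1]^I:\sum_iz_i^4\le m\}$. Since $e^t-1\ge t$, and $e^t-1\le2t$ on $[0,1]$, the image of $P(s,m)$ lies between $Z/2$ and Z. So $V_0=\Theta(\max_Z\sum_i\sqrt{q_i}z_i)/\sqrt{sm}$. We claim that this maximum is $\Theta(X_1+X_2)$, where
$$X_1=\sum_{\rm head}\sqrt{q_i},\qquad X_2=m^{1/4}\Big(\sum_{\rm tail}q_i^{2/3}\Big)^{3/4}.$$
This is a case of Holmstedt's formula [7], and the proof is short. Hölder's inequality gives the upper bound. The indicator of the head attains $X_1$. On the tail, the vector $z_i=\kappa q_i^{1/6}$ with $\sum z_i^4=m$ attains $X_2$. If this vector is not in Z, then $\kappa q_i^{1/6}>1$ for some i in the tail, and so $X_2=m/\kappa^3\le m\sqrt{q_i}\le2X_1$. This proves the claim.

The other two terms of ρ sum to at most $2/s\le2\sqrt{q_2/(sm)}=O(V_0)$. □

*Remark (when unequal nodes must cooperate).* Adding nodes or samples cannot increase $\rho^*$, so always $\rho^*\le3\min_v\rho(q,s_v,v)$. For uniform q this is tight. Let $\xi_v$ be the entry of the largest constant vector in $P(s_v,m_v)$. The constant vector with entries $\min_v\min\{1,\xi_v+1/s_v\}$ is feasible for V, which gives $\rho^*\ge\frac16\min_v\rho(q,s_v,v)$.

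For general q it is not tight. Let $m=1+\ln k$ be large. Let q have $N\ge m^2$ equal light elements of total mass $m^{-1/4}N^{-1/2}$, and two equal heavy elements. Give node 1 a sufficiently large number s of samples, and every other node $\lceil sm^{-3/4}\rceil$. By Corollary 1.3, $\rho(q,s_v,v)=\Omega(s^{-1/2})$ for every v. However, $\rho^*=O(m^{-1/8}s^{-1/2})$. To see this, bound Δ using node k, bound $x_2$ by constraint (2) for node k, and bound the light elements by constraint (3) for node 1.

## 6 LOWER BOUND FOR 0-ROUND IDENTITY TESTING

We first show that, under the AND rule, it suffices to control one moment of each node's likelihood ratio. Fix a prior on distributions whose supports are contained in that of q. Let
$$L_v=\mathrm E_\mu\prod_{t=1}^{s_v}\frac{\mu(X_t)}{q(X_t)}$$
be the likelihood ratio of the samples of node v, averaged over the prior.

**Lemma 6.1.** *Suppose that $\mathrm E_q[L_v^{\ell_v}]\le e^{4m_v}$ for every v, where $\ell_v=\lceil100m_v\rceil$. Then every tester that rejects q with probability at most 1/3 rejects some μ in the support of the prior with probability less than 2/3.*

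*Proof.* We have $\mathrm E_q(L_v-1.1)_+\le1.1^{1-\ell_v}\mathrm E_q[L_v^{\ell_v}]\le e^{-5m_v}$, and these bounds sum to less than 0.01.

Fix the shared randomness. Let $a_v$ be the probability that node v rejects q, and let $a=1-\prod_v(1-a_v)$. Then $\sum_va_v\le\ln\frac1{1-a}$. Under the prior, node v rejects with probability at most $1.1a_v+\mathrm E_q(L_v-1.1)_+$. By a union bound, the network rejects with probability at most
$$\min\Big\{1,\ 1.1\ln\frac1{1-a}\Big\}+0.01\le1.7a+0.01.$$
The last inequality holds by convexity for $a\le0.6$, and trivially for $a\ge0.6$. Averaging over the shared randomness gives at most $1.7/3+0.01<2/3$. □

### 6.1 Random Signs

Let $\Lambda\subseteq I$ consist of indices of one parity, so that the pairs $\{i-1,i\}$, $i\in\Lambda$, are disjoint. For $x\in[0,1]^I$ and uniformly random signs $z\in\{\pm1\}^\Lambda$, obtain $\mu_{x,z}$ from q by moving mass $z_iq_ix_i/200$ from $i-1$ to i, for each $i\in\Lambda$. Let $L_x$ be the likelihood ratio of s samples under this prior.

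**Lemma 6.2.** *Let $\ell=\lceil100m\rceil$. If $x\in P(s,m)$, then $\mathrm E_q[L_x^\ell]\le e^{2m}$. If $x\in K(s,m)$, then $\mathrm E_q[L_x^\ell]\le e^{4m}$.*

*Proof.* Let $x\in P(s,m)$, $\eta_i=x_i/200$ and $\lambda_i=sq_i$. Take independent sign vectors $z^1,\dots,z^\ell$. Expanding the power gives
$$\mathrm E_q[L_x^\ell]=\mathrm E\Big(1+\sum_{i\in\Lambda}H_i\Big)^s\le\prod_{i\in\Lambda}\mathrm E\,e^{sH_i},$$
where
$$H_i=q_i\sum_{U\subseteq[\ell],\,|U|\ge2}\eta_i^{|U|}\Big(1+(-1)^{|U|}(q_i/q_{i-1})^{|U|-1}\Big)\prod_{j\in U}z_i^j.$$
The coefficient indexed by U lies in $[0,2q_i\eta_i^{|U|}]$. Every monomial in the signs has expectation 0 or 1, so increasing nonnegative coefficients cannot decrease $\mathrm E\,e^{sH_i}$. Dropping the index i, we get $\mathrm E\,e^{sH}\le\mathrm E\,e^{2\lambda W}$, where
$$W=\prod_{j\le\ell}(1+\eta z^j)-1-\eta Z,\qquad Z=\sum_{j\le\ell}z^j.$$
Now $\mathrm EW=0$ and $e^t\le1+t+\frac12t^2e^{t_+}$. By Cauchy–Schwarz,
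$$\mathrm E\,e^{2\lambda W}\le1+2\lambda^2(\mathrm EW^4)^{1/2}(\mathrm E\,e^{4\lambda W_+})^{1/2}. \tag{12}$$

Let $\chi(t)=e^t-1-t$, which is at most $(e^t-1)^2/2$ for $t\ge0$. Bonami's inequality [10, Chapter 9] states that $(\mathrm EW^4)^{1/2}\le\sum_U3^{|U|}\widehat W(U)^2$. Hence
$$(\mathrm EW^4)^{1/2}\le\chi(3\ell\eta^2)\le\tfrac12(e^{mx^2}-1)^2.$$
Next, $W\le\chi(\eta Z)\le(Z/\ell)^2\chi(\ell\eta)$ and $\ell\eta\le mx$. So (2) gives $4\lambda W_+\le2mZ^2/\ell^2\le Z^2/(4\ell)$. The even moments of $Z/\sqrt\ell$ are at most those of a standard Gaussian, and therefore $\mathrm E\,e^{4\lambda W_+}\le\sqrt2$.

The right side of (12) is thus at most $\exp(2\lambda^2(e^{mx^2}-1)^2)$. Multiplying over i and using (3) proves the first claim.

For the second claim, let $x'=(x-1/s)_+\in P(s,m)$. Passing from x′ to x changes each ratio $\mu(i)/q_i$ by at most $1/(200s)$, and all these ratios are at least 1/2. So $L_x\le e^{0.01}L_{x'}$ pointwise, and $\mathrm E_q[L_x^\ell]\le e^{0.01\ell+2m}\le e^{4m}$. □

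### 6.2 The Three Terms of the Radius

*Proof of the lower bound in Theorem 1.4.* We give one family of hard alternatives for each term of $\rho^*$.

*The term V.* Let x attain V, and choose the parity class Λ so that $\sum_\Lambda q_ix_i\ge V/2$. Every $\mu_{x,z}$ is at distance at least V/200 from q. Since $x\in K(s_v,m_v)$ for every v, Lemmas 6.1 and 6.2 rule out a tester for $\epsilon\le V/200$.

*The term Δ.* Assume $Q>0$. Since q is sorted, the odd indices have mass at least 1/2, and the even indices have mass at least Q/2. Obtain μ by moving mass $\zeta=\Delta/1000$ from the even indices to the odd ones, proportionally to q. Its distance from q is Δ/500. On the support of q, the function $r=\mu/q-1$ satisfies
$$\mathrm E_qr=0,\qquad r\le2\zeta,\qquad|r|\le2\zeta/Q,\qquad\mathrm E_qr^2\le4\zeta^2/Q.$$
Fix a node and drop its index. If $sQ\le m$, then $\zeta\le1/(500s)$, so $L\le e^{1/250}$ and $L^\ell\le e^m$. If $sQ>m$, then $\zeta\le\sqrt{Q/(sm)}/500\le Q/(500m)$, so $\ell|r|\le1$. In this case
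$$\mathrm E_q[L^\ell]\le(\mathrm E_qe^{\ell r})^s\le\exp(4s\ell^2\zeta^2/Q)\le e^m.$$
Lemma 6.1 rules out a tester for $\epsilon\le\Delta/500$.

*The term 1/S.* Mix q with the point mass at n, giving the point mass weight $1/(4S)$. Since $q_n\le1/2$, the mixture is at distance at least $1/(4S)$ from q. The two joint laws of all S samples are within total variation distance 1/4. So no tester has error 1/3 for $\epsilon\le1/(4S)$.

Finally, $\max\{V/200,\ \Delta/500,\ 1/(4S)\}\ge\rho^*/1000$. □
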